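# Deadlines Slow the Learning of Heterogeneous Preferences, but Incommensurate Comparisons Restore the Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Response times make it possible to learn the average preference of anonymous, heterogeneous labelers from one comparison each. The known estimator waits for every labeler, whereas real elicitations time out. We determine what a deadline costs in the drift-diffusion model with boundary $b$ and drifts bounded by $M$. If $m$ of $n$ labelers are expected to answer before a deadline $\tau=o(\log n)$, the minimax error is

$$\exp\Big(-(1+o(1))\operatorname{arsinh}\Big(\frac{\pi}{bM}\Big)\frac{\log m}{\log((\log n)/\tau)}\Big),$$

provided the exponent diverges. Thus no fixed deadline permits a polynomial rate, yet any superpolylogarithmic number of first responders suffices for consistency. The exponent does not change when $b$ is unknown. We then study remedies. A confidence rating collected at the time-out improves only the constant in the exponent, and we find the best constant for each size of rating scale. In contrast, weakening half of the comparisons by a factor $\alpha$ yields an exactly unbiased, root-$n$ estimator under every fixed deadline. This works for almost every $\alpha$ and fails for every rational $\alpha$.

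## 1 Introduction

Preference data for aligning language models are pooled from labelers who disagree. Binary choices alone do not reveal the average utility of such a population (Siththaranjan et al., 2024; Gölz et al., 2025). Echenique, Fallah, Huang and Jordan (2026), henceforth EFHJ, showed that response times do. Under the drift-diffusion model (DDM), there is a unique weight $w_b$ such that a vote weighted by $w_b$ of its response time is unbiased for the labeler's utility difference.

This weight uses the whole time axis. A platform that closes each question after a time $\tau$ cannot evaluate it, and truncating it leaves a bias. The time-outs are also selective, since labelers with weak preferences are slow. We therefore ask how long a planner must wait to learn the utilitarian average, and what the planner can do instead of waiting.

We give three answers.

- **The cost of a deadline.** We find the logarithm of the minimax error, with its sharp constant, for all sublogarithmic deadlines that permit consistency. When only polylogarithmically many labelers answer, the error converges to a staircase of positive constants. The sharp exponent is attainable without knowing the boundary.
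- **The value of asking the undecided.** A forced guess at the deadline replaces $\operatorname{arsinh}(\pi/(bM))$ by $\operatorname{arsinh}(2\pi/(bM))$. The best $r$-point rating scale gives $\operatorname{arsinh}(r\pi/(bM))$. No finite scale gives a polynomial rate.
- **A design that restores the parametric rate.** If comparisons come in two strengths with ratio $\alpha$, there is an explicit critical deadline for root-$n$ estimation. It is zero for almost every $\alpha$ and infinite for rational $\alpha$. As a consequence, in the linear preference model, a continuous design permits unbiased root-$n$ estimation under any fixed deadline.

### 1.1 Related Work

**Preference learning from response times.** Li et al. (2024), Sawarni et al. (2025) and Echenique et al. (2025) use response times to estimate a preference parameter. The closest work is EFHJ, whose model and target we adopt. They prove unbiasedness for a known boundary and consistency for an unknown one, without censoring. Abbring (2012) studies identification in mixed hitting-time models. Newton and Vega Coso (2026) obtain minimax rates for the coefficients of a single diffusion from exits with random starting points. Linn et al. (2024) describe the first deciders in a large group. We know of no earlier rate for the average drift under a deadline.

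**Estimation after stopping.** Ferebee (1983) and Liu and Hall (1999) construct unbiased drift estimators after sequential tests. These use the terminal position of the process, which is hidden when a labeler times out.

**Approximation and control.** Our lower bounds use the duality between moment matching and polynomial approximation (Lepski et al., 1999; Cai and Low, 2011). The necessary condition for root-$n$ estimation follows the idea of van der Vaart (1991). Our two-strength design reduces to controlling the heat equation from a single point. The moment method for that problem is due to Fattorini and Russell (1971), and its arithmetic minimal time to Dolecki (1973); see also Letrouit (2020). Our contribution there is the reduction and its statistical consequences.

## 2 Preliminaries

**Drift-diffusion model.** Each of $n$ independent labelers has a drift $V\sim F$, where $F$ is an unknown distribution on $[-M,M]$. The labeler's evidence $W_t$ is a unit-variance Brownian motion with drift $V$, started at zero. At the first time $T$ with $|W_T|=b$, the labeler reports $Z=\operatorname{sign}W_T$. The target is $\mu=\mathbb E[V]$.

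Throughout, we write

$$s=\frac{v^2}{2},\qquad S=\frac{M^2}{2},\qquad \lambda_x=\frac{\pi^2x^2}{2b^2},\qquad \kappa_x=\operatorname{arsinh}\frac{\pi x}{bM}.$$

Let $f=f_b$ be the density of $T$ at zero drift. Given $V=v$, the pair $(Z,T)$ has density $\frac12 f(t)e^{zbv-st}$. Hence

$$\mathbb E_v\Big[Z\frac{a(T)}{f(T)}\Big]=\sinh(bv)\int a(t)e^{-st}dt,\qquad \mathbb E_v\Big[\frac{a(T)^2}{f(T)^2}\Big]\le\cosh(bv)\int\frac{a^2}{f}. \tag{1}$$

Without the factor $Z$, the first identity holds with $\cosh$ in place of $\sinh$.

**The unbiased weight.** EFHJ (Theorem 1 and Appendix A) show that $w_b=q/f$ satisfies $|w_b(t)|\le C(1+1/t)$, where

$$q(t)=\frac{\pi^2}{b^3}\sum_{j\ge1}(-1)^{j+1}j^2e^{-\lambda_jt},\qquad \int_0^\infty q(t)e^{-st}dt=\frac{v}{\sinh(bv)}. \tag{2}$$

**Deadlines.** Under a deadline $\tau=\tau_n$, the planner sees $(Z,T)$ if $T\le\tau$ and sees a time-out otherwise. The minimax error with $b$ known is

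$$R_n(\tau)=\inf_{\hat\mu}\sup_F\mathbb E|\hat\mu-\mu|.$$

It is nonincreasing in $\tau$. Define

$$\nu=\int_0^\tau f,\qquad m=n\nu,\qquad h=\frac{\tau}{\log n},\qquad D=\frac{\log m}{\log(1/h)}.$$

Under every $F$, the expected number of answers lies between $m$ and $m\cosh(bM)$.

**The obstruction.** If $a$ is supported in $[0,\tau]$, the expectation in (1) is an entire function of $v$ that vanishes at $v=i\pi j/b$ for each integer $j$. It therefore cannot equal $v$. The zero at $i\pi/b$ determines the rate, and each remedy below works by removing some of these zeros.

**Roadmap.** Section 3 determines the cost of a deadline, and Section 4 changes the elicitation. Complete proofs are in Appendix A.

## 3 Estimating the Average Drift under a Deadline

### 3.1 The sharp rate given the boundary

**Theorem 1 (Cost of a deadline).** *If $\tau=o(\log n)$ and $D\to\infty$, then*

$$R_n(\tau)=\exp\big(-(\kappa_1+o(1))D\big).$$

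*In particular, $R_n(\tau)=n^{-(\kappa_1+o(1))/\log\log n}$ for every fixed $\tau>0$.*

*Proof sketch:* Place $k+1$ bins of width $h$ just before the deadline. Finite differences of weighted vote counts estimate polynomials of degree $k$ in $s$, with variance about $h^{-2k}/m$. So degrees up to $D/2$ are affordable. The pole of $v/\sinh(bv)$ makes the approximation error about $e^{-2\kappa_1k}$. Duality gives the matching lower bound. See Appendix A.2. ∎

The estimator is a weighted vote, with weights of both signs. The two populations in the lower bound are mirror images, so the bound also applies to the welfare lost in choosing between the two alternatives.

### 3.2 Learning from the first responders

Define

$$e_k=\min_{\deg P\le k}\ \max_{|v|\le M}|v-\sinh(bv)P(v^2)|.$$

This is positive because $v/\sinh(bv)$ is not a polynomial.

**Theorem 2 (A staircase of limiting errors).** *Suppose $m\to\infty$ and $m=(\log n)^{\gamma+o(1)}$. If $4k<\gamma<4k+4$ for an integer $k\ge0$, then $R_n(\tau)\to e_k$.*

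*Proof sketch:* The answers concentrate in a window of width about $(\log n)^{-2}$. Each additional derivative therefore costs a factor $(\log n)^4$ in their number. See Appendix A.3. ∎

**Corollary 1.** *For any sequence of deadlines:*

1. *$R_n(\tau)\to0$ if and only if $\log m/\log\log n\to\infty$.*
2. *$R_n(\tau)=O(n^{-c})$ for some $c>0$ if and only if $\liminf\tau/\log n>0$.*
3. *$R_n(\tau)=O(n^{-1/2})$ if $\tau\ge(b^2/\pi^2)\log n$.*

The first answer arrives at a time asymptotic to $b^2/(2\log n)$. By part 1, consistent estimation is possible within a factor $1+o(1)$ of that time.

### 3.3 The sharp rate without knowing the boundary

**Theorem 3.** *Suppose only that $b$ lies in a known interval $[b_-,b_+]\subset(0,\infty)$. For each $\eta\in(0,1/4)$ there is an estimator such that, whenever $\tau=o(\log n)$ and $D\to\infty$,*

$$\sup_F\mathbb E|\hat\mu-\mu|\le\exp\big(-((1-4\eta)\kappa_1-o(1))D\big).$$

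*Here $\kappa_1$ and $D$ are evaluated at the true $b$.*

*Proof sketch:* Estimate $b$ by minimum distance and plug it in. Changing $F$ changes an entire factor of the response-time density, whereas changing $b$ changes its singularity at $t=0$. A Wronskian separates the two effects. The resulting error in $b$ is small enough to survive the finite differences. See Appendix A.4. ∎

## 4 Designing the Elicitation

In this section $\tau>0$ is fixed and $b$ is known.

### 4.1 Asking the undecided

An *$r$-point scale* is a known partition of $(-b,b)$ into $r$ intervals of positive length. A labeler who times out reports the interval containing $W_\tau$. The case $r=1$ is a plain time-out. The partition at zero is a forced guess.

**Theorem 4 (Rating scales).** *Every $r$-point scale has an integer order $L$, with $r+1\le L\le2r$, such that its minimax error is*

$$n^{-(\kappa_{L/2}+o(1))/\log\log n}.$$

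*For every $r$, some scale has $L=2r$. The forced guess has $L=4$.*

*Proof sketch:* Assign a score to each category, chosen to cancel as many poles as possible. The order is the index of the first pole that cannot be cancelled. Counting sign changes bounds it by $2r$, and thresholds at the nodes of a generalized Gaussian quadrature attain the bound. See Appendix A.5. ∎

### 4.2 Comparisons of two strengths

Fix $\alpha\in(0,1)$. A fair coin, seen by the planner, gives each labeler either the original comparison or a diluted one with drift $\alpha V$. For an expected-utility labeler comparing $x$ with $y$, dilution replaces $x$ by a lottery giving $x$ with probability $\alpha$ and $y$ otherwise. Each labeler still sees one comparison, and those who time out report nothing.

Let $R_n^\alpha(\tau)$ be the minimax error, and set

$$\tau_\alpha=\limsup_{j\to\infty}\frac{\log(1/|\sin\pi j\alpha|)}{\alpha^2\lambda_j}.$$

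For rational $\alpha$, we have $\tau_\alpha=\infty$. For every irrational $\alpha$ that is not a Liouville number, such as $1/\sqrt2$, we have $\tau_\alpha=0$.

**Theorem 5 (The critical deadline).**

1. *If $\tau>\tau_\alpha$, there are $a_1,a_2$ supported in $[0,\tau]$, with $\int a_i^2/f<\infty$, such that*
$$\mathbb E_v\Big[Z\frac{a_1(T)}{f(T)}\Big]+\mathbb E_{\alpha v}\Big[Z\frac{a_2(T)}{f(T)}\Big]=v\quad\text{for all }v\in\mathbb R. \tag{3}$$
*Hence $\mu$ has an unbiased estimator, and $R_n^\alpha(\tau)=O(n^{-1/2})$.*
2. *If $\tau<\tau_\alpha$, then $\sqrt n\,R_n^\alpha(\tau)\to\infty$.*
3. *If $\alpha$ is rational with denominator $r$ in lowest terms, then $R_n^\alpha(\tau)=n^{-(\kappa_r+o(1))/\log\log n}$.*

*Proof sketch:* For irrational $\alpha$, the functions $\sinh(bv)$ and $\sinh(\alpha bv)$ have no common zero other than $0$. We choose $a_2$ so that the second term of (3) equals $v$ at every zero of the first. This is a moment problem, solvable when $\tau>\tau_\alpha$, and its solution cancels the whole tail of $q$. See Appendix A.6. ∎

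### 4.3 Heterogeneous linear preferences

Now let the drift be $\psi^\top\theta$. The observed feature difference $\psi\in\mathbb R^d$ and the latent preference $\theta\in\mathbb R^d$ are bounded and independent.

**Corollary 2.** *Suppose $\psi$ has a known density that is bounded away from zero on some ball. Under every fixed deadline, $\mathbb E[\theta]$ has an unbiased estimator with mean squared error $O(1/n)$.*

Some condition on the design is needed, since $d=1$ and $\psi\equiv1$ is the setting of Theorem 1.

## 5 Conclusion

With a single comparison, the average preference can be learned consistently almost as soon as the first labeler answers. Polynomial accuracy, however, requires a logarithmic wait. Questioning the undecided does not restore a polynomial rate under a fixed deadline. Varying the strength of the comparison does.

**Limitations and future work.** We assume a common boundary, a symmetric start and no non-decision time. The first responders are particularly sensitive to these assumptions (Linn et al., 2024). Section 4 also assumes that the boundary, the thresholds and the dilution factor are known. Our results are asymptotic and worst-case. The bias from simply truncating $w_b$ is $O(e^{-\lambda_1\tau})$, which is negligible in practice for generous deadlines, and the variance in Theorem 5 can be large for short ones. We do not determine the exact polynomial exponent when $\tau$ is a small multiple of $\log n$.

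## A Omitted Proofs

Constants $c,C>0$ may depend on $b$, $M$ and other fixed parameters, but not on $n$, $k$ or $F$. Estimates are for large $n$. When $D\to\infty$, a quantity is *negligible* if it is $O(e^{-AD})$ for every fixed $A$. Distances between functions of $v$ are taken in $C[-M,M]$.

### A.1 Three tools

**Lemma 1 (The density).** *The function $f_b$ is analytic and zero-free on $\operatorname{Re}t>0$. The following hold uniformly for $b$ in a compact subset of $(0,\infty)$.*

*(a) If $|\arg t|\le\pi/4$, then $|\partial_t\log f_b|\le C(1+|t|^{-2})$ and $|\partial_b\log f_b|\le C(|t|+|t|^{-1})$.*

*(b) If $0<t\le\tau\le1$, then $f(t)\le Cf(\tau)e^{-c(\tau-t)/\tau^2}$ and $\nu\asymp\tau^2f(\tau)\asymp\tau^{1/2}e^{-b^2/(2\tau)}$.*

*(c) If $m\to\infty$ and $\tau=o(\log n)$, then*

$$c/\tau\le\log n\le\log m+C(1+1/\tau),\qquad \tau+D=o(\log m),\qquad nhf(\tau)\ge m^{1-o(1)}.$$

*If also $D\to\infty$, then $\tau=o(D)$.*

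*Proof.* Jacobi's identity $\sum_{j\ge0}(-1)^j(2j+1)x^{j(j+1)/2}=\prod_{j\ge1}(1-x^j)^3$ turns the image series for $f_b$ (EFHJ, Appendix A.1) into

$$f_b(t)=\sqrt{2/\pi}\;b\,t^{-3/2}e^{-b^2/(2t)}\prod_{j\ge1}\big(1-e^{-4jb^2/t}\big)^3. \tag{4}$$

Logarithmic differentiation and the bound $\sum_jj/(e^{jx}-1)\le Cx^{-2}$ for $x>0$ give (a).

For (b), put $y=1/t-1/\tau\ge(\tau-t)/\tau^2$. By (4),

$$f(t)/f(\tau)\le C(1+y)^{3/2}e^{-b^2y/2}\le Ce^{-cy}.$$

Integration gives $\nu\le C\tau^2f(\tau)$. The reverse bound follows from (a) on $[\tau-\tau^2/2,\tau]$.

For (c), $D=o(\log m)$ because $h\to0$. If $\tau\le1$, part (b) gives the bounds on $\log n$, and then $nhf(\tau)\asymp m/(\tau\log n)\ge m/(\log m+C)$. If $\tau\ge1$, then $m\asymp n$, part (a) gives $f(\tau)\ge e^{-C\tau}$, and $D/\tau\sim1/(h\log(1/h))\to\infty$. The claims follow in both cases. ∎

In particular, when $D\to\infty$ in (c), every fixed negative power of $m$ is negligible.

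For $\rho>1$, let $\mathcal E_\rho$ be the filled ellipse bounded by the image of $|w|=\rho$ under $s=\frac S4(2+w+w^{-1})$. Its left vertex is $-\lambda_x$ exactly when $\rho=e^{2\kappa_x}$.

Given a polynomial $P(x)=\sum_{j\le k}c_jx^j$, put $\|P\|=\sum|c_j|$ and expand $P((y-1)/h)=\sum_{i\le k}\tilde c_iy^i$. Define

$$a_P(t)=\tilde c_i/h\quad\text{for }\tau-(i+1)h<t\le\tau-ih,\quad 0\le i\le k,$$

and $a_P=0$ elsewhere. Direct integration gives

$$\int a_P(t)e^{s(\tau-t)}dt=\frac xsP(x),\qquad x=x(s)=\frac{e^{sh}-1}{h}. \tag{5}$$

**Lemma 2 (Weights).** *Suppose $m\to\infty$, $\tau=o(\log n)$ and $k\le D$. The bins then form an interval $I$ of length $o(\tau)$, and for smooth $\phi$,*

$$\frac1n\int\frac{a_P^2}{f}\le\|P\|^2h^{-2k}m^{-1+o(1)},\qquad \Big|\int a_P\phi\Big|\le\|P\|\max_{j\le k}\sup_I|\phi^{(j)}|. \tag{6}$$

*Let $\Phi$ be real on $[0,S]$, and let $P$ minimize the uniform distance on $[0,S]$ between (5) and $\Phi$. If $\Phi$ is analytic and bounded by $B$ on $\mathcal E_{\rho'}$, and $1<\rho<\rho'$, this distance is at most $CB\rho^{-k}$. Moreover $\|P\|\le C^{k+1}B$.*

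*Proof.* We have $|I|/\tau=(k+1)/\log n\to0$. Since $h(1+\tau^{-2})\le C$, Lemma 1(a) gives $f\ge e^{-C(k+1)}f(\tau)$ on $I$. Also $\sum|\tilde c_i|\le\|P\|(2/h)^k$. The first bound in (6) now follows from Lemma 1(c), because $C^{k+1}=m^{o(1)}$. For the second bound, $\int a_{x^j}\phi$ is, up to sign, a $j$th difference quotient of a moving average of $\phi$. It is therefore an average of $\pm\phi^{(j)}$ over $I$.

The inverse map $s(x)=h^{-1}\log(1+hx)$ tends to the identity locally uniformly. So $\Phi(s(x))s(x)/x$ is analytic and bounded by $2B$ on the $\rho$-ellipse of $[0,x(S)]$. Truncating its Chebyshev series gives error $CB\rho^{-k}$. Finally, comparison with $P=0$ shows that the minimizer satisfies $|P|\le2B$ on $[0,x(S)]\supset[0,S]$. Expanding it in Chebyshev polynomials bounds $\|P\|$. ∎

**Lemma 3 (A pole).** *Let $1<\rho<\rho'$. Suppose $\Phi$ is analytic near $\mathcal E_{\rho'}$ except for a simple pole at the left vertex of $\mathcal E_\rho$. Then, for $\deg P<k$,*

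$$\max_{[0,S]}s|\Phi-P|\ge c\,|\operatorname{res}\Phi|\,\rho^{-k}-C(\rho')^{-k}\max_{\partial\mathcal E_{\rho'}}|\Phi|.$$

*Proof.* The left side bounds the coefficient of $w^{k+1}$ in the Laurent series of $s(\Phi-P)$ on $|w|=1$. The polynomial contributes nothing to this coefficient. Move its contour integral to $|w|=\rho'$, crossing only the pole $w=-\rho$. ∎

We also use duality. If a finite-dimensional space of continuous functions has distance $e>0$ from $v$, the Hahn–Banach theorem gives a signed measure $\sigma$ of total variation one that annihilates the space and has $\int v\,d\sigma=e$. If the space consists of odd functions, we may take $\sigma$ odd. Then $F_\pm=|\sigma|\pm\sigma$ are probability measures with means $\pm e$. If their one-observation laws satisfy $n\chi^2\to0$, Le Cam's two-point bound gives minimax error at least $(1-o(1))e$.

### A.2 Proof of Theorem 1

Let $\Phi(s)=e^{s\tau}v/\sinh(bv)$. This is meromorphic in $s$, with simple poles at $-\lambda_1,-\lambda_2,\dots$.

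**Step 1: Upper bound.** Fix $\eta\in(0,1)$ and $1<\rho<e^{2\kappa_1}$. Take $k=\lfloor(1-\eta)D/2\rfloor$ and $P$ from Lemma 2, with $B\le Ce^{C\tau}$. Set

$$\hat\mu=\frac1n\sum_{i:\,T_i\le\tau}Z_i\frac{a_P(T_i)}{f(T_i)}. \tag{7}$$

By (1), its bias is at most $Ce^{C\tau}\rho^{-k}$. By (6), its variance is at most $m^{-\eta+o(1)}$, which is negligible. Use $\tau=o(D)$, and then let $\eta\downarrow0$ and $\rho\uparrow e^{2\kappa_1}$.

**Step 2: Indistinguishable populations.** For this step, assume only that $m\to\infty$, $\tau=o(\log n)$, $k\ge1$ and $2k\ge(1+\eta)D$ for a fixed $\eta>0$. We claim that

$$R_n(\tau)\ge(1-o(1))\operatorname{dist}\big(v,\{e^{-s\tau}\sinh(bv)P(s):\deg P<k\}\big). \tag{8}$$

Take the odd measure $\sigma$ dual to this space. The populations $F_\pm$ have the same time-out probability. Their answer densities differ by $zf(t)\int\sinh(bv)e^{-st}d\sigma$. Expanding $e^{-st}$ around $t=\tau$ bounds this difference by $Cf(t)(S(\tau-t))^k/k!$. Each density is at least $ce^{-S\tau}f(t)$. Therefore

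$$n\chi^2\le Ce^{S\tau}m\,\frac{S^{2k}}{(k!)^2}\int_0^\tau(\tau-t)^{2k}\frac{f(t)}{\nu}dt\le e^{S\tau}m\,\big(C\min\{\tau/k,\tau^2\}\big)^{2k}.$$

The bound with $\tau/k$ uses $\tau-t\le\tau$. The bound with $\tau^2$ is needed only for $\tau\le1$, where it follows from Lemma 1(b) and $(2k)!\le4^k(k!)^2$.

Since $\log m\le2k\log(1/h)$, Lemma 1(c) gives

$$\frac1h=\frac{\log n}{\tau}\le C\log(1/h)\max\{k/\tau,\tau^{-2}\}.$$

It follows that

$$n\chi^2\le m^{1+o(1)}(Ch\log(1/h))^{2k}=h^{2k(1-o(1))-D(1+o(1))}\to0.$$

This proves (8).

**Step 3: Their separation.** Take $k=\lceil(1+\eta)D/2\rceil$. Since $|\sinh(bv)|\ge cs$, the distance in (8) is at least $ce^{-S\tau}\inf_P\max s|\Phi-P|$. Apply Lemma 3 with $\rho=e^{2\kappa_1}<\rho'<e^{2\kappa_2}$. The residue has modulus $ce^{-\lambda_1\tau}$, and the boundary maximum is at most $Ce^{C\tau}$. As $\tau=o(k)$, the distance is at least $e^{-(2\kappa_1+o(1))k}$. Let $\eta\downarrow0$. ∎

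### A.3 Proofs of Theorem 2 and Corollary 1

In Theorem 2, Lemma 1(b) gives $\tau\sim b^2/(2\log n)$. Thus $h\asymp(\log n)^{-2}$ and $D\to\gamma/2$.

Use (7) with a fixed polynomial $P$ of degree at most $k$ for which $\max|v-\sinh(bv)P(s)|=e_k$. By (5), the bias is at most $e_k+o(1)$. By (6), the variance is at most $(\log n)^{4k-\gamma+o(1)}\to0$. Conversely, (8) applies with $k+1$ in place of $k$. The distance there tends to $e_k$, because the dimension is fixed and $\tau\to0$. This proves Theorem 2.

For part 1 of the corollary, suppose $\log m/\log\log n\to\infty$. Replace $\tau$ by $\min\{\tau,1\}$, which preserves this condition. Then $\log(1/h)\le2\log\log n+C$, so Theorem 1 applies. If the condition fails, then $m\le(\log n)^{4k+2}$ along a subsequence, for some $k$. Monotonicity and Theorem 2 give $R_n\ge e_k-o(1)$ along it.

For parts 2 and 3, average $Zw_b(T)\mathbf 1\{T\le\tau\}$. By (1) and (2), its error is at most $C(n^{-1/2}+e^{-\lambda_1\tau})$ for $\tau\ge1$. Conversely, if $\tau=o(\log n)$ along a subsequence, apply Theorem 1 to $\max\{\tau,1\}$. Since $D=o(\log n)$, the error is at least $n^{-o(1)}$ along that subsequence. ∎

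### A.4 Proof of Theorem 3

Choose $(\beta,\hat F)$, with $\beta\in[b_-,b_+]$ and $\hat F$ supported on $[-M,M]$, to minimize the uniform distance on $[0,\tau]$ between the model and empirical distribution functions of $T$. A measurable minimizer exists by compactness.

**Lemma 4 (The boundary).** *Suppose $\tau\le(\log n)^{-1/2}$ and $D\to\infty$. Let $K=\lfloor(1/2-\eta)D\rfloor$. With probability at least $1-Cm^{-\eta/2}$,*

$$|\beta-b|\le(C\tau/K)^K.$$

*Proof.* **Step 1: Agreement on the real axis.** The expected uniform error of the empirical distribution function on $[0,\tau]$ is at most $C\nu m^{-1/2}$. To see this, condition on the binomial number of answers and apply the Dvoretzky–Kiefer–Wolfowitz inequality. Put $\varepsilon=m^{-1/2+\eta/2}$. By Markov's inequality, with the stated probability, the difference $\Psi$ between the true and fitted distribution functions satisfies $|\Psi|\le\nu\varepsilon$ on $[0,\tau]$. We work on this event.

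Write the two densities as $f_bA$ and $f_\beta\hat A$, where $A(t)=\int\cosh(bv)e^{-st}dF$ and $\hat A$ is defined likewise from $(\beta,\hat F)$. Both $A$ and $\hat A$ are entire, bounded by $Ce^{S|t|}$, comparable to one on $[0,1]$, and at least one at zero. The bound on $\Psi(\tau)$ and Lemma 1(b) therefore give $f_\beta(\tau)\asymp f_b(\tau)$.

**Step 2: Agreement on a disc.** Put $\ell=hD$ and $\Lambda=\sqrt{\log(1/h)}$. Then

$$\Lambda\ell/\tau\le1/\Lambda\to0,\qquad \Lambda\ell/\tau^2=o(\log m).$$

By Lemma 1(a), both $|f_b|$ and $|f_\beta|$ equal $f_b(\tau)m^{o(1)}$ on the disc $|t-\tau|\le\Lambda\ell$. Hence $\Psi$ extends analytically to this disc, with $|\Psi|\le f_b(\tau)m^{o(1)}$.

Apply Hadamard's three-circles theorem to the confocal ellipses around $[\tau-\ell,\tau]$. The large disc contains the ellipse of parameter $\Lambda\to\infty$, while the disc $|t-\tau|\le3\ell$ lies in an ellipse of fixed parameter. So on the latter disc,

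$$|\Psi|\le f_b(\tau)\varepsilon^{1-o(1)}m^{o(1)}=f_b(\tau)\varepsilon m^{o(1)}.$$

Let $Q=f_b/f_\beta$ and $G=\Psi'/f_\beta=QA-\hat A$. Since $1/\ell\le1/h=m^{1/D}$, Cauchy's estimates give

$$|G|+|G'|\le\varepsilon m^{o(1)}\quad\text{on }|t-\tau|\le\ell. \tag{9}$$

**Step 3: A Wronskian.** Put $\delta=(b^2-\beta^2)/2$, which we may assume is nonzero. By (4),

$$t^2\partial_t\log f_b=-\frac{3t}2+\frac{b^2}2-12\sum_{j\ge1}\frac{jb^2}{e^{4jb^2/t}-1}.$$

On $|t-\tau|<\tau$ we have $\operatorname{Re}(1/t)>1/(2\tau)$. Differentiating the series in $b^2$ shows that, on this disc,

$$t^2Q'/Q=\delta(1+\vartheta),\qquad |\vartheta(t)|\le C|t|^{-1}e^{-c/\tau},$$

with $\vartheta$ analytic. Define

$$\Omega=t^2(\hat A'A-\hat AA')-\delta A\hat A.$$

This function is entire, is bounded by $Ce^{C|t|}$, and has $|\Omega(0)|\ge|\delta|$. Differentiating $QA=\hat A+G$ yields

$$\Omega=\delta\vartheta A\hat A+\Xi,\qquad \Xi=\delta(1+\vartheta)AG-t^2(G'A-GA').$$

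**Step 4: Extrapolation to zero.** Let $\mathcal T\phi=\sum_{j<K}\phi^{(j)}(\tau)(-\tau)^j/j!$. We apply Cauchy's estimates on three circles centered at $\tau$.

Radius $K$ gives $|\Omega(0)-\mathcal T\Omega|\le(C\tau/K)^K$.

Radius $\ell$, together with (9) and $h^{-K}\le m^{1/2-\eta}$, gives

$$|\mathcal T\Xi|\le K\varepsilon m^{o(1)}(\tau/\ell)^K\le\varepsilon m^{o(1)}h^{-K}(\tau/K)^K\le(\tau/K)^K.$$

Radius $\tau(1-1/K)$ gives $|\mathcal T(\vartheta A\hat A)|\le CK^2\tau^{-1}e^{-c/\tau}$. This tends to zero because $K\le\log n\le\tau^{-2}$.

Together these give $|\delta|\le(C\tau/K)^K+o(1)|\delta|$, which proves the lemma. ∎

**The estimator.** We use two independent samples of size $n$. Halving the sample changes $D$ only by a factor $1+o(1)$.

From the first sample, compute $\beta$ using the deadline $\tau'=\min\{\tau,(\log n)^{-1/2}\}$. Let $N$ be the number of answers by time $\tau$ in that sample, and put

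$$k=\big\lfloor(1/2-2\eta)\log N/\log(1/h)\big\rfloor.$$

On the second sample, compute (7) as if the boundary were $\beta$, and clip the result to $[-M,M]$. Return zero if it is undefined.

Outside an event of negligible probability, $N\asymp m$ and the conclusion of Lemma 4 holds at $\tau'$. Condition on such a first sample.

**The plug-in error.** We first show that

$$\Delta=C^ke^{C\tau}|\beta-b|\,(\tau+\tau^{-1})(k/\tau)^k$$

is negligible. If $\tau'=\tau$, then $(1+\eta)k+1\le K\le Ck$, and

$$\Delta\le C^K\tau^{-1}(\tau/k)^{K-k}\le C^kk^{-\eta k}.$$

If $\tau'<\tau$, then $K\sim\frac23(\frac12-\eta)\log n/\log\log n$, so $|\beta-b|\le n^{-1/2+\eta+o(1)}$. Also $(k/\tau)^k\le h^{-k}\le n^{1/2-2\eta}$. Thus $\Delta\le n^{-\eta+o(1)}$. Both bounds are negligible.

Given drift $v$, a summand of the estimator has mean $\sinh(bv)\int a_PQe^{-st}dt$. On $|t-\tau|\le\tau/2$, Lemma 1(a) gives

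$$|Q-1|\le C|\beta-b|(\tau+\tau^{-1})=o(1).$$

Use Cauchy's estimates with radius $\tau/4$, the second bound in (6), and $k/\tau\to\infty$. They show that replacing $Q$ by one changes the mean by $O(\Delta)$.

Next, $\sinh(bv)/\sinh(\beta v)=1+O(|\beta-b|)$. Lemma 2 applies uniformly for $\beta$ near $b$, so the bias is at most $Ce^{C\tau}\rho^{-k}+O(\Delta)$ for each fixed $\rho<e^{2\kappa_1}$. Since $Q\le2$ on the bins, the variance is at most $m^{-4\eta+o(1)}$. Finally, $2k\sim(1-4\eta)D$ gives the claim. ∎

### A.5 Proof of Theorem 4

Here $D\sim\log n/\log\log n$. Put $\varphi_l(x)=\cos(l\pi x/(2b))$ for odd $l$ and $\varphi_l(x)=\sin(l\pi x/(2b))$ for even $l$. The killed zero-drift transition density is

$$p_\tau(x_0,x)=\frac1b\sum_{l\ge1}e^{-\lambda_{l/2}\tau}\varphi_l(x_0)\varphi_l(x).$$

Write $p(x)=p_\tau(0,x)$ and $g^*(x)=\partial_{x_0}p_\tau(0,x)/p(x)$. Under drift $v$, the density of $W_\tau$ on $\{T>\tau\}$ is $e^{vx-s\tau}p(x)$.

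For a function $g$ that is constant on each cell of the scale, put

$$d_l(g)=\int_{-b}^b(g^*-g)\varphi_l\,p\,dx.$$

Define $L$ as the least $l$ for which no such $g$ has $d_1(g)=\dots=d_l(g)=0$.

**Step 1: Bounds on the order.** The function $g^*$ is bounded. Indeed, its numerator and denominator vanish at $\pm b$, and $|p'(\pm b)|=f(\tau)>0$. Karlin and McGregor (1959) show that the ordered $2\times2$ minors of $p_\tau$ are nonnegative, so $g^*$ is nondecreasing. It is analytic, odd and nonzero, hence strictly increasing.

Let $y=\sin(\pi x/(2b))$ and $d\omega=\varphi_1p\,dx$. The ratio $\varphi_l/\varphi_1$ is a polynomial in $y$ of degree $l-1$. So $d_1=\dots=d_l=0$ says that $g^*-g$ is $\omega$-orthogonal to all polynomials in $y$ of degree less than $l$.

A nonzero function with at most $j$ sign changes cannot be orthogonal to all polynomials of degree at most $j$. A step function $g$ has at most $r-1$ sign changes. Hence the affine map $g\mapsto(d_1,\dots,d_r)$ is bijective, and $L>r$. The function $g^*-g$ changes sign at most once in each cell and once at each threshold. Hence $L\le2r$.

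For the forced guess, multiples of $\operatorname{sign}x$ have $d_1=d_3=0$ by parity, and one of them has $d_2=0$. So $L=4$.

**Step 2: An optimal scale.** Let $r\ge2$. We use the Markov–Krein quadrature theorem (Karlin and Studden, 1966, Chapter II). It concerns a space of continuous functions on a compact interval that has dimension $2J$ and whose nonzero members have at most $2J-1$ zeros. On such a space, integration against a finite positive measure of infinite support equals a positive combination of evaluations at $J$ interior points.

For polynomials $u(y)$ of degree at most $2r-2$ with $\int u\,d\omega=0$, let $U(x)=\int_x^bu\,d\omega$. These functions form a space of dimension $2r-2$ and vanish at $\pm b$. The member $U_1$ corresponding to $u=y$ is positive inside the interval. Each ratio $U/U_1$ extends continuously to the endpoints, with values $\pm u(\pm1)$.

If such a ratio has $i$ interior zeros and $j$ endpoint zeros, Rolle's theorem gives at least $i+j+1$ zeros of $u$. Thus $i+j\le2r-3$ unless $u=0$. Apply the quadrature theorem to these ratios and the measure $U_1\,dg^*$. We obtain a step function $g$ with $r-1$ interior jumps such that $\int U\,d(g^*-g)=0$ for every $U$.

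Choose its additive constant so that $\int(g^*-g)\,d\omega=0$. Integration by parts then gives $d_1=\dots=d_{2r-1}=0$. The jump points define a scale with $L=2r$.

**Step 3: Upper bound.** Let $\Gamma^e$ and $\Gamma^o$ be the even and odd parts of

$$\Gamma(v)=ve^{s\tau}-\int g(x)e^{vx}p(x)\,dx.$$

Put $\Phi^e=\Gamma^e/\cosh(bv)$ and $\Phi^o=\Gamma^o/\sinh(bv)$. These are meromorphic in $s$. At $v=il\pi/(2b)$, we have $\Gamma^e=d_l(g)$ for odd $l$ and $\Gamma^o=id_l(g)$ for even $l$. So the only possible poles are simple ones at $-\lambda_{l/2}$, with residues equal to fixed nonzero multiples of $d_l(g)$.

Choose $g$ with $d_1=\dots=d_{L-1}=0$. Apply Lemma 2 to $\Phi^e$ and $\Phi^o$, with $\rho<e^{2\kappa_{L/2}}$ and $k=\lfloor(1-\eta)D/2\rfloor$, to obtain $P^e$ and $P^o$. The statistic

$$g(W_\tau)\mathbf 1\{T>\tau\}+\frac{a_{P^e}(T)+Za_{P^o}(T)}{f(T)}$$

has mean $v+O(\rho^{-k})$. Its sample average has negligible variance. Let $\eta\downarrow0$ and $\rho\uparrow e^{2\kappa_{L/2}}$.

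**Step 4: Lower bound.** Let $\mathcal S_k$ be spanned by the $r$ cell probabilities, viewed as functions of $v$, and by $e^{\pm bv-s\tau}s^j$ for $j<k$. Taking even and odd parts shows that

$$\operatorname{dist}(v,\mathcal S_k)\ge c\inf_{g,P^e,P^o}\ \max_{[0,S]}\ s\big(|\Phi^e-P^e|+|\Phi^o-P^o|\big),$$

where both polynomials have degree less than $k$.

The affine map $g\mapsto(d_1,\dots,d_L)$ is injective and never zero. So for each $g$, some $l\le L$ has $|d_l(g)|\ge c(1+\|g\|_\infty)$. Multiply the corresponding $\Phi-P$ by $\prod_{j\le L,\,j\ne l}(s+\lambda_{j/2})$. Now apply Lemma 3 with $e^{2\kappa_{L/2}}<\rho'<e^{2\kappa_{(L+1)/2}}$. The boundary maximum is at most $C(1+\|g\|_\infty)$, and the degree has risen by only $L-1$. Hence, for large $k$,

$$\operatorname{dist}(v,\mathcal S_k)\ge ce^{-2\kappa_{L/2}k}.$$

Let $\sigma$ be dual to $\mathcal S_k$. Taylor expansion at $\tau$ gives $|\int e^{zbv-st}d\sigma|\le\xi:=e^{bM}(S\tau)^k/k!$ for $t\le\tau$. The cell and answer probabilities sum to one, so $|\int d\sigma|\le\xi$.

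Consider the populations $|\sigma|$ and $(|\sigma|+\sigma)/(1+\int d\sigma)$. Their one-observation likelihood ratio is uniformly $1+O(\xi)$. Their means differ by at least $\operatorname{dist}(v,\mathcal S_k)-C\xi$. For $k=\lceil(1+\eta)D/2\rceil$, we have $n\xi^2\to0$. Apply the two-point bound and let $\eta\downarrow0$. ∎

### A.6 Proofs of Theorem 5 and Corollary 2

By (1), identity (3) reads

$$\sinh(bv)\int a_1(t)e^{-st}dt+\sinh(\alpha bv)\int a_2(t)e^{-\alpha^2st}dt=v. \tag{10}$$

**Part 1.** We use the following result of Fattorini and Russell (1971). For any $c_0,t_0>0$, there are $\zeta_j\in L^2(0,t_0)$ such that

$$\int_0^{t_0}\zeta_j(t)e^{-c_0i^2t}dt=\mathbf 1\{i=j\}\quad(i,j\ge1),\qquad \|\zeta_j\|_2\le C_\epsilon e^{\epsilon j^2}\quad\text{for every }\epsilon>0.$$

Take $c_0=\alpha^2\lambda_1$ and $t_0=\tau/2$. Define $a_2$ to be zero outside $[\tau/2,\tau]$, and on that interval put

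$$a_2(t)=\sum_{j\ge1}\frac{\pi j\,e^{-\alpha^2\lambda_j\tau}}{b\sin\pi j\alpha}\,\zeta_j(\tau-t). \tag{11}$$

The series converges in $L^2$ because $\tau>\tau_\alpha$. By construction,

$$\sin(\pi j\alpha)\int a_2(t)e^{\alpha^2\lambda_jt}dt=\frac{\pi j}{b}\qquad(j\ge1). \tag{12}$$

Consider zero-drift Brownian motion started at $\alpha b$. Let $\Pi$ be the subdensity of its exit time from $(0,b)$ on the event that it exits at $b$, extended by zero to $t\le0$. This function is bounded, and the classical formulas are

$$\int_0^\infty\Pi(t)e^{-st}dt=\frac{\sinh(\alpha bv)}{\sinh(bv)},\qquad \Pi(t)=\frac{\pi}{b^2}\sum_{j\ge1}(-1)^{j+1}j\sin(\pi j\alpha)e^{-\lambda_jt}\quad(t>0).$$

Define

$$a_1(t)=q(t)-\int a_2(u)\,\Pi(t-\alpha^2u)\,du.$$

Taking Laplace transforms and using (2) gives (10).

For $t>\alpha^2\tau$, we may integrate the series for $\Pi$ term by term. By (12), the result is exactly the series (2) for $q$. So $a_1(t)=0$ for $t>\alpha^2\tau$.

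For $t<\alpha^2\tau/2$, we have $a_1=q=w_bf$. On the remaining compact interval, $a_1$ is bounded and $f$ is bounded away from zero. Thus $\int a_1^2/f<\infty$, and likewise $\int a_2^2/f<\infty$. The required estimator averages $2Za_i(T)/f(T)$, with $i=1$ for original comparisons and $i=2$ for diluted ones.

**Part 2.** Suppose $\sqrt nR_n^\alpha(\tau)$ is bounded along a subsequence. Put $\alpha_1=1$ and $\alpha_2=\alpha$. For an odd signed measure $\sigma$ on $[-M,M]$, define

$$(\mathcal A\sigma)_i(t)=\int\sinh(\alpha_ibv)e^{-\alpha_i^2st}d\sigma(v),\qquad \mathcal A\sigma\in L^2((0,\tau),f\,dt)^2.$$

If $\sigma$ has total variation one and $0<\epsilon\le1$, the populations $|\sigma|\pm\epsilon\sigma$ have $\chi^2\le C\epsilon^2\|\mathcal A\sigma\|^2$. Apply the two-point bound along the subsequence, with $\epsilon=\min\{1,c/(\sqrt n\|\mathcal A\sigma\|)\}$. It gives

$$\Big|\int v\,d\sigma\Big|\le C\|\mathcal A\sigma\|,$$

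with $C$ independent of $\sigma$. By homogeneity, this holds for all odd $\sigma$.

The Riesz representation theorem now gives $(u_1,u_2)$ with $\int v\,d\sigma=\langle(u_1,u_2),\mathcal A\sigma\rangle$. Taking $\sigma=\delta_v-\delta_{-v}$ yields (10) on $[-M,M]$, with $a_i=u_if\in L^1(0,\tau)$. Both sides of (10) are entire, so it also holds at $v=i\pi j/b$. There it implies

$$\pi j/b\le|\sin\pi j\alpha|\,\|a_2\|_1\,e^{\alpha^2\lambda_j\tau}\qquad(j\ge1).$$

Hence $\tau_\alpha\le\tau$, which proves part 2.

**Part 3.** For the upper bound, keep only the terms $j<r$ in (11). Then (12) holds for $j<r$, so

$$\Phi(s)=e^{s\tau}\,\frac{v-\sinh(\alpha bv)\int a_2(t)e^{-\alpha^2st}dt}{\sinh(bv)}$$

is analytic on $\mathcal E_\rho$ for every $\rho<e^{2\kappa_r}$. Take $a_1=a_P$ from Lemma 2, with $k=\lfloor(1-\eta)D/2\rfloor$. The estimator from part 1 then has bias $O(\rho^{-k})$ and negligible variance.

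For the lower bound, let $\sigma$ be odd and dual to $\{\sinh(bv/r)P(s):\deg P<k\}$. The first pole of $v/\sinh(bv/r)$ is at $s=-\lambda_r$. So Lemma 3 gives $\int v\,d\sigma\ge ce^{-2\kappa_rk}$ for large $k$.

Since $r\alpha_i$ is an integer, each function

$$e^{-\alpha_i^2st}\,\frac{\sinh(\alpha_ibv)}{\sinh(bv/r)}$$

is entire in $s$ and bounded by $Ce^{C|s|}$, uniformly for $t\le\tau$. Its Taylor remainder of order $k$ on $[0,S]$ is at most $(C/k)^k$. Hence $\|\mathcal A\sigma\|\le(C/k)^k$. With $k=\lceil(1+\eta)D/2\rceil$, the populations $|\sigma|\pm\sigma$ satisfy $n\chi^2\to0$. Letting $\eta\downarrow0$ and $\rho\uparrow e^{2\kappa_r}$ makes the two bounds match. ∎

**Proof of Corollary 2.** Let $\varrho$ be the density of $\psi$. Choose a ball $\mathcal U$ and a number $\alpha<1$ close to one, with $\tau_\alpha=0$, so that $\varrho$ is bounded away from zero on both $\mathcal U$ and $\alpha\mathcal U$. With $a_1,a_2$ from part 1, set

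$$Y=\frac{Z\psi}{\varrho(\psi)f(T)}\Big(\mathbf 1_{\mathcal U}(\psi)\,a_1(T)+\alpha^{-d-1}\mathbf 1_{\alpha\mathcal U}(\psi)\,a_2(T)\Big).$$

This vector is zero on time-outs and has finite variance by (1). A change of variables in the second term, followed by (3), gives

$$\mathbb E[Y\mid\theta]=\Sigma\theta,\qquad \Sigma=\int_{\mathcal U}\psi\psi^\top d\psi.$$

The matrix $\Sigma$ is positive definite, so the sample mean of $\Sigma^{-1}Y$ is the required estimator. ∎
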